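# Critical Moment Orders from Wavelet Decay: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Gonçalvès and Riedi identifies the critical order of the moments of a distribution with the Lipschitz regularity at the origin of the real part of its characteristic function. Both equal the decay exponent of the wavelet coefficients at that point, provided the wavelet has a Fourier transform of one sign and enough vanishing moments. We prove this theorem by one cycle of three inequalities, which come from Taylor's formula, the vanishing moments of the wavelet, and Tonelli's theorem. All orders are treated at once. The proof uses neither a Tauberian theorem for characteristic functions nor a theorem recovering regularity from wavelet coefficients.

## 1 Introduction

A heavy tailed law has finite moments only up to a certain order, and this order decides which moment statistics can be trusted. For a real random variable $X$, write $M_r=\mathbb E|X|^r$ and define the *critical order*

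$$\lambda^+=\sup\{r>0: M_r<\infty\}. \tag{1}$$

Such suprema are taken in $[0,\infty]$, with $\sup\emptyset=0$.

Gonçalvès and Riedi (2005) estimate $\lambda^+$ through two other exponents. The first describes the smoothness of $g=\operatorname{Re}\phi$, where $\phi(u)=\mathbb E e^{iuX}$. Whenever $\phi^{(2p)}(0)$ exists, let

$$Q_{2p}(u)=g(u)-\sum_{k=0}^{p}\frac{\phi^{(2k)}(0)}{(2k)!}\,u^{2k}.$$

The *characteristic exponent* is

$$\rho^+=\sup\{r>0: Q_{2p}\text{ exists and is }O(u^r)\text{ as }u\to0^+,\text{ where }2p\le r<2p+2\}. \tag{2}$$

The second describes the decay of the coefficients of $g$ at the origin with respect to a wavelet $\psi$:

$$W(s)=\int g(st)\psi(t)\,dt,\qquad \omega^+=\sup\{r>0: W(s)=O(s^r)\text{ as }s\to0^+\}. \tag{3}$$

In their notation, $W(s)=W[\operatorname{Re}\phi](0,s)$. Their main result, Theorem 5 for orders below 2 and Corollary 6 in general, is

$$\lambda^+=\rho^+=\omega^+. \tag{4}$$

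As they specify in their Section 4.5, the last equality requires that the Fourier transform of $\psi$ have one sign and that the number $N$ of vanishing moments exceed the regularity being measured.

We obtain (4) from three short steps.

- Taylor's formula for the cosine gives $\lambda^+\le\rho^+$.
- Vanishing moments give $\min(\rho^+,N)\le\omega^+$.
- Integration of $W(s)$ against a power of $s$ gives $\omega^+\le\lambda^+$.

The first two are the easy halves of classical equivalences. The third leads from the wavelet coefficients straight back to the moments, so neither of the harder halves is needed.

The whole proof consists of Lemmas 1–3 and Theorem 4. Sections 3.3 and 4 contain complements on negative orders and tail bounds.

## 2 Background

We first describe earlier arguments and then prove the two standard estimates that we need.

### 2.1 Earlier Proofs

Below order 2, Gonçalvès and Riedi (2005) take $\lambda^+=\rho^+$ from the theorem of Binmore and Stratton (1969). They then show that the wavelet transform of $g$ has its largest modulus at the origin. This lets them apply the criterion of Jaffard (1989), which recovers pointwise regularity from wavelet coefficients.

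For higher orders they outline an argument and refer to companion work, including Gonçalvès and Riedi (2002). It has two further stages. Monotone convergence shows that the polynomial supplied by wavelet theory is a Taylor polynomial. An integral criterion from Kawata (1972) and expansions from Lukacs (1983) then link the remainder to $\lambda^+$. Later, Riedi and Gonçalvès (2016) used wavelets to deduce the existence of even moments from polynomial approximation of $\phi$, strengthening a result of Ramachandran. Our account of the companion work rests on the outline in the 2005 paper and the abstract of the 2016 paper.

A separate tradition expresses $M_r$, for $2p<r<2p+2$, as an integral of $Q_{2p}$ (Hsu, 1951; von Bahr, 1965). Lin and Hu (2018, Theorem 1′) prove this formula by Tonelli's theorem and a change of scale. It gives a short route to $\lambda^+=\rho^+$, once one has the classical converse theorem that existence of $\phi^{(2p)}(0)$ forces $M_{2p}<\infty$. Finite differences can be used in place of Taylor remainders; see Cho (2015). These results do not address $\omega^+$.

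The computation in Lemma 3 below is the one found in Lin and Hu, with the Fourier transform of the wavelet as kernel. Semi-definite wavelets and formula (7) come from Gonçalvès and Riedi. The contribution of this note is the observation that this one computation replaces all the converse theorems above.

### 2.2 From Moments to Local Regularity

**Lemma 1** *Let $r>0$ and $2p\le r<2p+2$. If $M_r<\infty$, then $Q_{2p}$ exists and $|Q_{2p}(u)|\le 2M_r|u|^r$ for all $u$.*

**Proof**

Put $R_p(x)=\cos x-\sum_{k=0}^p(-1)^kx^{2k}/(2k)!$. Taylor's formula with the Lagrange remainder of order $2p$ gives, for some $\theta\in[0,1]$ depending on $x$,

$$|R_p(x)|=\frac{x^{2p}}{(2p)!}\,(1-\cos\theta x)\le 2\min(x^{2p},x^{2p+2})\le 2|x|^r. \tag{5}$$

For $p=0$, take $\theta=1$. Since $M_{2p}<\infty$, differentiation under the expectation gives $\phi^{(2k)}(0)=(-1)^k\mathbb EX^{2k}$ for $k\le p$. Thus $Q_{2p}(u)=\mathbb E R_p(uX)$, and (5) gives the bound. ♢

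### 2.3 From Local Regularity to Wavelet Decay

Let $N\in\{1,2,\dots,\infty\}$. By a *wavelet of order $N$* we mean a real function $\psi$, nonzero in $L^1(\mathbb R)$, such that

$$\int|t|^r|\psi(t)|\,dt<\infty\quad\text{and}\quad\int t^k\psi(t)\,dt=0 \tag{6}$$

for all real $r$ and all integers $k$ in $[0,N)$.

The admissible wavelets of regularity $N$ used by Gonçalvès and Riedi have $N$ vanishing moments and satisfy $|\psi(t)|\le C(1+|t|)^{-N-1}$, so they are included. Their smoothness and normalization conditions will not be needed for (4).

**Lemma 2** *Let $\psi$ be a wavelet of order $N$ and let $0<r<N$. If $g(u)-P(u)=O(|u|^r)$ as $u\to0$ for some polynomial $P$, then $W(s)=O(s^r)$.*

**Proof**

Terms of $P$ of degree above $r$ are $O(|u|^r)$ at the origin, so we may discard them. As $g$ is bounded and now $\deg P\le r$, the estimate $|g(u)-P(u)|\le C|u|^r$ holds on all of $\mathbb R$ for a suitable $C$. By (6),

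$$|W(s)|=\Big|\int (g-P)(st)\,\psi(t)\,dt\Big|\le Cs^r\int|t|^r|\psi(t)|\,dt. \qquad ♢$$

## 3 Wavelet Analysis of Moments

It remains to pass from the decay of $W$ back to the moments. This is where the sign condition enters.

### 3.1 Semi-definite Wavelets

A wavelet is *semi-definite* if $\Psi(x)=\int\psi(t)e^{-itx}dt$ is real and of one sign. Replacing $\psi$ by $-\psi$ leaves $\omega^+$ unchanged, so we assume $\Psi\ge0$ from now on.

Since $\psi$ and $\Psi$ are real, $\Psi(x)=\int\psi(t)\cos(tx)\,dt$. This function is even, bounded, continuous and not identically zero, and $\Psi(0)=0$. Inserting $g(u)=\mathbb E\cos(uX)$ in (3) and using Fubini's theorem, we get

$$W(s)=\mathbb E\,\Psi(sX). \tag{7}$$

**Lemma 3** *Let $\psi$ be a semi-definite wavelet and let $r>0$. If $W(s)=O(s^r)$ as $s\to0^+$, then $M_q<\infty$ for all $0<q<r$.*

**Proof**

By (7), Tonelli's theorem and the substitution $y=s|X|$,

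$$\int_0^\infty W(s)\,\frac{ds}{s^{q+1}}=\mathbb E\int_0^\infty\Psi(s|X|)\,\frac{ds}{s^{q+1}}=M_q\int_0^\infty\Psi(y)\,\frac{dy}{y^{q+1}}. \tag{8}$$

This is an identity in $[0,\infty]$, with $0\cdot\infty=0$; the event $X=0$ contributes nothing to either side. The left side converges at $0$ because $q<r$, and at infinity because $W$ is bounded and $q>0$. The last integral is strictly positive. Hence $M_q<\infty$. ♢

### 3.2 Positive Critical Orders

The three lemmas combine as follows.

**Theorem 4** *For every real random variable $X$ we have $\lambda^+=\rho^+$, the values $0$ and $\infty$ included. For every semi-definite wavelet of order $N$,*

$$\min(\lambda^+,N)\le\omega^+\le\lambda^+. \tag{9}$$

*In particular, $\lambda^+=\rho^+=\omega^+$ whenever $\lambda^+\le N$, or $\rho^+\le N$, or $\omega^+<N$.*

**Proof**

The function $Q_{2p}$ is even, so the bound in (2) holds on both sides of the origin. Lemmas 1, 2 and 3 therefore give, respectively,

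$$\lambda^+\le\rho^+,\qquad \min(\rho^+,N)\le\omega^+,\qquad \omega^+\le\lambda^+.$$

This proves (9), and also $\min(\rho^+,N)\le\lambda^+\le\rho^+$.

Neither $\lambda^+$ nor $\rho^+$ depends on the wavelet, and $N$ can be taken arbitrarily large. Indeed, for every $m\ge1$,

$$\psi(t)=\frac{(-1)^m}{\sqrt{2\pi}}\,\frac{d^{2m}}{dt^{2m}}e^{-t^2/2},\qquad \Psi(x)=x^{2m}e^{-x^2/2} \tag{10}$$

defines a semi-definite wavelet of order $2m$. Hence $\lambda^+=\rho^+$. The last assertion now follows from (9). ♢

Theorem 4 contains Corollary 6 of Gonçalvès and Riedi under their standing requirement on the wavelet, and it also covers the boundary case $\lambda^+=N$. Some such requirement is unavoidable: for $X=1$ and the wavelet (10), we have $\lambda^+=\infty$ but $\omega^+=2m$.

Their Theorem 5 is the case in which $N\ge2$ and one of the three exponents is below 2. There they define $\rho^+$ by the condition $1-g(u)=O(u^r)$. This gives the same value as (2) whenever either value is below 2. Indeed, the two conditions coincide for $r<2$, and either condition with $r\ge2$ implies $1-g(u)=O(u^2)$.

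### 3.3 Negative Critical Orders

Suppose $P[X=0]=0$, and let $\lambda^-=\inf\{r<0:M_r<\infty\}$, with $\inf\emptyset=0$. Since $\lambda^-(X)=-\lambda^+(1/X)$, Theorem 4 applied to $1/X$ determines this order too.

Gonçalvès and Riedi also read $\lambda^-$ from the coefficients of $X$ itself at large scales, and support this by a computation for densities with a power law at zero. Identity (8) shows that no density is needed. Set

$$\omega^-=\inf\{r<0:W(s)=O(s^r)\text{ as }s\to\infty\}.$$

**Proposition 5** *Let $P[X=0]=0$. Let $\psi$ be a semi-definite wavelet with $\Psi(x)=O(|x|^{-K})$ at infinity for some $K>0$. Then*

$$\lambda^-\le\omega^-\le\max(\lambda^-,-K).$$

**Proof**

Let $\max(\lambda^-,-K)<r<0$. Then $M_r<\infty$, and $\Psi(x)\le C|x|^r$ for all $x\ne0$. By (7), $W(s)\le CM_rs^r$. This proves the upper bound.

Now suppose that $W(s)=O(s^r)$ at infinity, and let $r<q<0$. Identity (8) remains valid since $X\neq0$ almost surely. Its left side converges at $0$ because $W$ is bounded and $q<0$, and at infinity because $r<q$. Hence $M_q<\infty$, which proves the lower bound. ♢

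For an admissible wavelet of regularity $N$, the derivatives up to order $N$ are integrable, so integration by parts allows $K=N$.

## 4 Application to Tail Bounds

Theorem 4 compares suprema. With tails in place of moments, the same cycle gives an equivalence at each fixed order $r<N$ that is not an even integer.

For $p=0$, the equivalence of (a) and (b) below is the theorem of Binmore and Stratton (1969). For higher order results of this kind see Ramachandran (1969), Kawata (1972), and Riedi and Gonçalvès (2016). We include the statement to show that the short argument reaches it as well.

**Proposition 6** *Let $\psi$ be a semi-definite wavelet of order $N$. Let $p\geq 0$ be an integer, and let $2p<r<2p+2$ and $r<N$. The following are equivalent:*

- *(a) $P[|X|>x]=O(x^{-r})$ as $x\to\infty$;*
- *(b) $Q_{2p}$ exists and is $O(|u|^r)$ as $u\to0$;*
- *(c) $g$ differs from some polynomial by $O(|u|^r)$ as $u\to0$;*
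- *(d) $W(s)=O(s^r)$ as $s\to0^+$.*

**Proof**

Assume (a), so that $P[|X|>x]\le Cx^{-r}$ for all $x>0$. Integrating this bound gives $M_{2p}<\infty$, and so $Q_{2p}(u)=\mathbb ER_p(uX)$ as in Lemma 1. Put $h(y)=\min(y^{2p},y^{2p+2})$. By (5),

$$|Q_{2p}(u)|\le2\,\mathbb E h(|uX|)=2\int_0^\infty h'(y)P[|uX|>y]\,dy\le 2C|u|^r\int_0^\infty h'(y)y^{-r}dy.$$

The last integral is finite because $2p<r<2p+2$. This proves (b). Clearly (b) implies (c), and (c) implies (d) by Lemma 2.

Assume (d). We average over scales, as in the classical truncation inequality for characteristic functions. Choose $a>0$ with $\kappa=\int_0^a\Psi(y)\,dy>0$. On the event $|X|>x$,

$$\int_0^{a/x}\Psi(sX)\,\frac{ds}{s}\ge\int_0^a\Psi(y)\,\frac{dy}{y}\ge\frac{\kappa}{a}.$$

The left side is nonnegative on the complementary event too. Taking expectations gives

$$\frac{\kappa}{a}\,P[|X|>x]\le\int_0^{a/x}W(s)\,\frac{ds}{s}=O(x^{-r}),$$

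which is (a). ♢

## Discussion and Conclusions

Compared with the arguments described in Section 2.1, the proof of Theorem 4 is simpler in three respects.

- **It needs no converse theorem on wavelets.** Only coefficients at the origin appear. The maximum property of the transform, Jaffard's criterion and the smoothness of $\psi$ play no role.

- **It needs no converse theorem on characteristic functions.** The results of Binmore and Stratton, Kawata, Lukacs and Ramachandran are not used. Neither is the fact that an even derivative of $\phi$ at zero forces a finite moment. Identity (8) does all the work of producing finite moments.

- **It needs no separate treatment of orders above 2.** The wavelet annihilates the approximating polynomial whatever its coefficients are, so that polynomial never has to be identified.
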